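# A Priori Tours That Are Nearly Optimal on Almost Every Subset of the Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tour through $n$ customers in a metric space is chosen in advance and is shortened each day to the customers who are present. In some spaces every such tour, even a random one, exceeds the shortest route by a factor of order $\log n$ on some subset. We determine what can be guaranteed when a fraction $\varepsilon\le 1/e$ of the subsets of each size is excused. The best factor is $\Theta(\sqrt{\log(1/\varepsilon)})$, with no dependence on $n$. It is attained for all sizes at once by the expected length of a random tour, which is sampled in polynomial time from the distances and $\varepsilon$ alone. When there is a depot, a single fixed tour attains $O(\log^{2/3}(1/\varepsilon))$. We deduce that every probability law on the customers, however correlated, admits a tour whose expected ratio to reoptimization is $O(\sqrt{1+D})$. Here $D$ is the relative entropy of the law with respect to the nearest node-invariant or independent law. This bound is also best possible.

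---

In the Probabilistic Traveling Salesman Problem (PTSP) of Jaillet (1988), one tour is designed a priori and absent customers are skipped. Jaillet worked with *node-invariant* laws, under which subsets of equal size are equally likely and the size $K$ has an arbitrary distribution. He asked how well one tour can serve all of these laws. He showed that a shortest tour through all the customers is optimal for each of them on very small instances and for points in convex position. On a metric instance with a depot, he bounded its expected length by $n/E[K]$ times that of the best a priori tour.

Later guarantees are mostly of two kinds. When customers appear independently with known probabilities, the expected length can be brought within a constant factor of that of reoptimization (Shmoys and Talwar 2008, Garg, Gupta, Leonardi and Sankowski 2008; see Blauth, Neuwohner, Puhlmann and Vygen 2023 for improved approximation ratios). When every subset must be served well, the factor grows with $n$. A tour that is optimal on every subset exists only for special distances (Deineko, Rudolf and Woeginger 1998). In general a random tour achieves $O(\log n)$ (Schalekamp and Shmoys 2008), and a fixed tour achieves $O(\log^2 n)$ (Gupta, Hajiaghayi and Räcke 2006). A factor $\Omega(\log n)$ is unavoidable (Gorodezky, Kleinberg, Shmoys and Spencer 2010, Bhalgat, Chakrabarty and Khanna 2011).

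Neither kind of result tells a company that keeps its route for years how often a bad day will occur. Nor does either say how the guarantee deteriorates as demand departs from the assumed law. Both questions come down to counting the subsets that a tour must serve badly.

We settle this for random tours. For every $\lambda\ge1$, every metric instance has a random tour whose expected length is within a factor $O(\lambda)$ of optimal on all but a fraction $e^{-\lambda^2}$ of the subsets of each size. The exponent 2 cannot be increased. The corresponding question for pairs of points has been studied for metric embeddings (Abraham, Bartal and Neiman 2011). We know of no earlier answer for subsets and tours.

The exponent has a simple explanation. The customers of a region split into a concentrated part, which lies near $e^{O(\lambda)}$ centers, and a spread part, of which no small ball holds more than a fraction $e^{-\Omega(\lambda)}$. On the first part, a random hierarchy separates the customers into small cells at the price of a factor $O(\lambda)$. On the second part, a subset with a short optimal route is served badly only if $\Omega(\lambda)$ of its members fall close to other members. Each such coincidence has probability $e^{-\Omega(\lambda)}$.

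Several tools are borrowed. We use the tree of Goel and Post (2012), together with the link between concave costs and random demand found by Karger and Minkoff (2000). A constant bound on the ratio of expected lengths, for node-invariant laws with a depot, is implicit in those two papers, and we do not claim it as new. The hierarchy is that of Calinescu, Karloff and Rabani (2005) and Fakcharoenphol, Rao and Talwar (2004). The lower bound uses the example of Bhalgat et al.

Section 1 fixes the notation. Section 2 constructs tours for a region of given diameter. Section 3 shows by an example how many subsets must be served badly. Section 4 proves the matching upper bound and treats fixed tours and general laws. Section 5 lists what remains open.

## 1. Notation and Assumptions

There is a set $N$ of $n$ *white* nodes, which may be absent, and a set $N_0$ of $m\ge0$ *black* nodes, which are always present. The distance $d$ is symmetric and satisfies the triangle inequality. Distinct nodes may be at distance zero.

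For a tour $t$ and a set $X$ of nodes:

- $L_t(X)$ is the length of the closed route through $X$ in the order of $t$;
- $\tau(X)$ is the length of a shortest closed route through $X$.

Both are nondecreasing in $X$, and
$$2\operatorname{diam}X\le\tau(X)\le L_t(X)\le|X|\operatorname{diam}X.$$
If $t$ visits the parts $U_1,\dots,U_c$ of a partition one after another, then
$$L_t(X)\le\sum_iL_t(X\cap U_i)+c\operatorname{diam}X.\tag{1}$$

A *random tour* is drawn before the customers are known and independently of them. Its *ratio* on $S\subseteq N$ is
$$\rho(S)=\frac{E_t[L_t(S\cup N_0)]}{\tau(S\cup N_0)},$$
with $0/0=1$. A *fixed* tour is one that is not random. We write $E_k$ and $P_k$ for expectation and probability when $S$ is a uniformly chosen $k$-subset of the set under discussion.

**Problem.** *Given $\varepsilon$, find the least $r(\varepsilon)$ such that every instance has a random tour with $P_k(\rho>r(\varepsilon))\le\varepsilon$ for all $k$.*

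The letter $C$ denotes absolute constants, which may change from line to line. We fix a parameter $\lambda\ge1$ and put $M=\lceil e^{20\lambda}\rceil$, so that $1+\ln M\le22\lambda$.

For $\Delta\ge0$, the *budget* of a nonempty set $S$ is
$$B_\Delta(S)=\Delta+\min_\gamma\sum_{e\in\gamma}\min\{\lambda d(e),\Delta\},$$
where $\gamma$ ranges over the cyclic orders of $S$. We set $B_\Delta(\varnothing)=0$. Since $\min\{\lambda d,\Delta\}$ satisfies the triangle inequality, $B_\Delta$ is nondecreasing in $S$. If $S\neq\varnothing$ and $\operatorname{diam}S\le\Delta$, then $B_\Delta(S)\ge\tau(S)+\Delta$.

A real function $f$ on the subsets of $U$ is **$a$-tame** if $E_k[e^{f/a}]\le1$ for every $k=0,\dots,|U|$. It is 0-tame if $f\le0$.

**Lemma 1.**

(i) *An $a$-tame function is $a'$-tame for every $a'\ge a$. An average of $a$-tame functions is $a$-tame.*

(ii) *Let $U_1,U_2,\dots$ be disjoint subsets of $U$, and let $f_i$ be $a$-tame on $U_i$. Then $f(S)=\sum_if_i(S\cap U_i)$ is $a$-tame on $U$. The bound $E_k[e^{f/a}]\le1$ even holds conditionally on the numbers $|S\cap U_i|$.*

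**Proof.** Part (i) is Jensen's inequality. For (ii), once the numbers $|S\cap U_i|$ are given, the sets $S\cap U_i$ are independent and uniform. ∎

## 2. The Length of a Tour Within One Region

This section concerns a set $U$ of white nodes of diameter at most $\Delta$. If $\Delta=0$, any tour will do, so we assume $\Delta>0$.

### 2.1. A Tour with an Exponential Tail

We use two published results.

**(GP)** (Goel and Post 2012.) Given a root $o\in U$, one can find in deterministic polynomial time a spanning tree $T$ of $U$ with the following property. Let $x_e$ be the number of nodes below the edge $e$. For every concave nondecreasing $g$ with $g(0)=0$, the cost $\sum_{e\in T}d(e)g(x_e)$ is at most 56 times the least such cost of a spanning tree.

**(BLM)** (Boucheron, Lugosi and Massart 2000.) Let $Y$ contain each node independently. Suppose that $\psi\ge0$, that $0\le\psi(Y)-\psi(Y\setminus v)\le\Delta$ for all $Y$ and $v$, and that $\sum_v[\psi(Y)-\psi(Y\setminus v)]\le\psi(Y)$. Then
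$$P(\psi\le E\psi/2)\le e^{-E\psi/(8\Delta)}.$$

**Lemma 2.** *There is a fixed tour $t$ of $U$ such that $L_t-CB_\Delta$ is $C\Delta$-tame.*

**Proof.** Choose any $o\in U$, and let $t$ be a depth-first order of the tree $T$ of (GP). Fix $k\ge1$ and put $p=k/|U|$. Let $Y$ contain each node independently with probability $p$. Let $F$ be the expected length of a minimum spanning tree of $Y\cup\{o\}$.

*Upper tail of $L_t$.* Take $g(x)=\min\{1,px\}$. Form a minimum spanning tree of $Y\cup\{o\}$, and join every other node to its nearest node in that tree. The expected cost is at most
$$F+p\,E\sum_{v\in U}d\big(v,(Y\setminus v)\cup\{o\}\big)=F+E\sum_{v\in Y}d\big(v,(Y\setminus v)\cup\{o\}\big)\le2F.$$
(This is the sampling argument of Shmoys and Talwar.)

The edges of $T$ with $x_e\ge1/p$ form a subtree $T_0$ containing $o$. Let $a(v)$ be the first node of $T_0$ on the path from $v$ to $o$, and put $\ell(v)=d(v,a(v))\le\Delta$. By (GP),
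$$d(T_0)+p\sum_v\ell(v)\le112F.$$
As $v$ runs through $t$, the node $a(v)$ follows the depth-first walk around $T_0$. Hence $L_t(S)\le2d(T_0)+2\sum_{v\in S}\ell(v)$.

By Maclaurin's inequality, $E_k\prod_{v\in S}e^{\ell(v)/\Delta}$ is at most the $k$th power of the mean of $e^{\ell/\Delta}$. Since $e^x\le1+2x$ on $[0,1]$, we obtain
$$E_k[e^{L_t/(2\Delta)}]\le e^{224F/\Delta}.\tag{2}$$

*Lower tail of $\tau$.* For $v\in W\subseteq U$, let $y_W(v)$ be the length of the edge from $v$ to its parent in a minimum spanning tree of $W\cup\{o\}$, with $y_W(o)=0$. This is the cost allocation of Bird (1976). Put
$$\psi(Y)=\max_W\sum_{v\in Y\cap W}y_W(v).$$
The choice $W=Y$ shows that $E\psi\ge F$. If the parent edges of the nodes in $Y\cap W$ are replaced by any spanning tree of $(Y\cap W)\cup\{o\}$, the set $W\cup\{o\}$ stays connected. By minimality, $\psi(Y)\le\tau(Y)+\Delta$.

The function $\psi$ is nondecreasing. Deleting $v$ lowers it by at most the term of $v$ in a maximizing sum, so (BLM) applies (compare Vondrák 2010). A binomial variable with integer mean $k$ has median $k$, so $P(|Y|\le k)\ge1/2$. Monotonicity now gives
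$$P_k(\psi\le F/2)\le2P(\psi(Y)\le F/2)\le2e^{-F/(8\Delta)},$$
and therefore
$$E_k[e^{-(\tau+\Delta)/\Delta}]\le3e^{-F/(8\Delta)}.\tag{3}$$

By (2) and Jensen's inequality, $E_k[e^{L_t/(3584\Delta)}]\le e^{F/(8\Delta)}$. With (3) and the Cauchy–Schwarz inequality, this yields
$$E_k\exp\left(\frac{L_t-3584(\tau+3\Delta)}{7168\Delta}\right)\le\frac{\sqrt3}{e}<1.$$
Since $\tau+3\Delta\le3B_\Delta$, the lemma follows. ∎

### 2.2. Concentrated Sets

Let $Z$ be a nonempty set of at most $M$ nodes, called *centers*, and let $\delta\ge0$. The *hierarchy with floor $\delta$* is defined as follows.

Order $Z$ uniformly at random, and independently draw $\beta$ uniformly from $[1,2)$. The *levels* are the integers $h$ with $2^h\ge\delta$. At level $h$, a node is labeled with the first center within distance $\beta2^h$ of it, or with $*$ if there is none.

A *cell* is a class of nodes whose labels agree at all levels. The *width* of a cell $V$ is $\Delta_V=2^{h+2}$, where $h$ is the lowest level at which its label is not $*$. If there is no lowest such level, then $\Delta_V=0$.

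Put $H(u,v)=2^h$, where $h$ is the highest level at which the labels of $u$ and $v$ differ, and put $H(u,v)=0$ within a cell. For a cyclic order $\gamma$, write $H(\gamma)=\sum_{e\in\gamma}H(e)$.

Given a tour $t_V$ of each cell, the *assembled tour* visits the cells in lexicographic order of their labels, read from the top level down. It follows $t_V$ inside $V$.

**Lemma 3.**

(i) *For $v\in V$, we have $\operatorname{diam}V\le\Delta_V\le8\max\{\delta,d(v,Z)\}$.*

(ii) *$E[H(u,v)]\le22\lambda\,d(u,v)$.*

(iii) *Let $\gamma$ be a cyclic order of $S\ne\varnothing$, and let $R$ be the largest width of a cell that meets $S$. For every outcome of the hierarchy, the assembled tour $t$ satisfies*
$$L_t(S)\le\sum_VL_{t_V}(S\cap V)+8H(\gamma),\tag{4}$$
*and*
$$\sum_VB_{\Delta_V}(S\cap V)\le R+\sum_{e\in\gamma}\min\{\lambda d(e),R\}+16H(\gamma).\tag{5}$$

**Proof.** (i) If $\Delta_V=2^{h+2}$, the cell lies within $\beta2^h$ of one center. Moreover, either $2^{h-1}<\delta$, or the label at level $h-1$ is $*$ and so $d(v,Z)>2^{h-1}$. If $\Delta_V=0$, the cell is at distance zero from one center.

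(ii) Number the centers by their distances $a_1\le a_2\le\cdots$ from $\{u,v\}$. Suppose that the labels differ at level $h$. Let $z_j$ be the first center in the random order that is within $\beta2^h$ of $u$ or $v$. Then $\beta2^h\in[a_j,a_j+d(u,v))$, and $z_j$ precedes $z_1,\dots,z_{j-1}$. The latter event has probability $1/j$ and is independent of $\beta$. For every interval $I$ we have $\sum_h2^hP(\beta2^h\in I)\le|I|$. Summing over $j$ gives $(1+\ln M)d(u,v)$.

(iii) Let $u\in V$, $v\notin V$ and $H(u,v)=2^h$. One of the two labels at level $h$ is not $*$. Hence the common label at level $h+1$ is not $*$, and
$$d(u,v)\le8H(u,v),\qquad\Delta_V\le8H(u,v).\tag{6}$$

For a level $h$, group the nodes whose labels agree at all levels $\ge h$. Each group is an interval of $t$. So, among all cyclic orders of $S$, the one induced by $t$ has the fewest edges with $H\ge2^h$. As this holds for every $h$, its total $H$-length is at most $H(\gamma)$. With (6), this proves (4).

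If $S$ lies in one cell, (5) is immediate. Otherwise, for a cell $V$ that meets $S$, let $j_V\ge1$ be the number of edges on which $\gamma$ leaves $V$. Restricting $\gamma$ to $V$ gives
$$B_{\Delta_V}(S\cap V)\le\sum_{e\in\gamma,\ e\subseteq V}\min\{\lambda d(e),R\}+2j_V\Delta_V.$$
By (6), $\sum_Vj_V\Delta_V\le8H(\gamma)$. ∎

**Lemma 4.** *Suppose that $\operatorname{diam}(U\cup Z)\le\Delta$, that $|Z|\le M$, and that every node of $U$ is within $\delta\le2\Delta$ of $Z$. Then $U$ has a random tour such that $E_t[L_t]-CB_\Delta$ is $C\delta$-tame.*

**Proof.** Use the hierarchy with floor $\delta$, and give each cell the tour of Lemma 2. All widths are at most $8\delta\le16\Delta$. Let $\gamma$ attain the minimum in $B_\Delta(S)$. By (4), (5) and Lemma 1(ii), every outcome of the hierarchy satisfies
$$L_t(S)\le C\big(B_\Delta(S)+H(\gamma)\big)+\varphi(S),\tag{7}$$
where $\varphi$ is $C\delta$-tame.

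All labels agree at the levels with $2^h\ge\Delta$, so $H\le\Delta$. Together with Lemma 3(ii), this gives $E[H(\gamma)]\le22B_\Delta(S)$. Now average (7) and use Lemma 1(i). ∎

### 2.3. General Sets

Given $\delta>0$, call a nonempty set $S$ *crowded* if it has a subset $S_0$ with $|S_0|\le\min\{|S|/2,\sqrt M\}$ such that every node of $S$ is within $\delta$ of $S_0$.

**Lemma 5.** *For every $\delta>0$, the set $U$ can be partitioned into $U'$ and $U''$ so that:*

(i) *every node of $U'$ is within $2\delta$ of a set $Z\subseteq U$ with $|Z|\le M$;*

(ii) *for every $k\ge1$, at most a fraction $e^{-\lambda k}$ of the $k$-subsets of $U''$ are crowded.*

**Proof.** For $i=1,\dots,M$, choose a remaining node $z_i$ for which the set $G_i$ of remaining nodes within $\delta$ of it is largest. Then remove all nodes within $2\delta$ of $z_i$. Let $Z$ consist of the chosen nodes.

If the nodes run out, take $U''=\varnothing$. Otherwise put $a=|G_M|$, and note that $|G_i|\ge a$ for all $i$. Let $U''$ consist of the nodes never removed, together with $a$ nodes from each $G_i$. In both cases (i) holds.

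The set $U''$ is thus made of $M+1$ groups, and nodes of different groups are more than $\delta$ apart. Hence every node of $U''$ has at most $a$ nodes of $U''$ within $\delta$ of it, itself included. Writing $u=|U''|$, we have $a\le u/M$.

Put $j=\lfloor\min\{k/2,\sqrt M\}\rfloor$. If $j=0$, no $k$-set is crowded. Otherwise a crowded $k$-set is obtained by choosing $j$ nodes and then $k-j$ of the at most $j(a-1)$ other nodes near them. The fraction of crowded sets is therefore at most
$$\frac{\binom uj\binom{j(a-1)}{k-j}}{\binom uk}=\binom kj\frac{\binom{j(a-1)}{k-j}}{\binom{u-j}{k-j}}\le2^k\left(\frac jM\right)^{k-j}\le2^kM^{-k/4}\le e^{-\lambda k}.\qquad∎$$

**Lemma 6.** *There is an absolute constant $C_0$ such that $U$ has a random tour for which $f=E_t[L_t]-C_0B_\Delta$ has the following properties:*

(i) *$f$ is $C_0\Delta$-tame;*

(ii) *there is a $(C_0\Delta/\lambda)$-tame function $g$ with $f(S)\le g(S)$ whenever $\tau(S)\le\lambda^2\Delta$.*

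**Proof.** Apply Lemma 5 with $\delta=\Delta/\lambda$. Visit $U'$ by the tour of Lemma 4, with $2\delta$ in place of $\delta$, and then visit $U''$ by the tour of Lemma 2. By (1), joining the two costs at most $2B_\Delta(S)$. Part (i) follows from Lemma 1.

For (ii), the contribution of $U'$ is already $(C\Delta/\lambda)$-tame. Suppose that $\tau(S)\le\lambda^2\Delta$ and that $S''=S\cap U''$ is nonempty. Take a maximal subset of $S''$ whose nodes are more than $\delta$ apart, and let $\nu$ be its size. Shortcutting to this subset gives
$$\nu\lambda\delta\le B_\Delta(S),\qquad\nu\le\max\{1,\tau(S)/\delta\}.\tag{8}$$
Thus $\nu\Delta\le B_\Delta(S)$ and $\nu\le\lambda^3\le\sqrt M$. By maximality, either $S''$ is crowded or $|S''|<2\nu$. Consequently
$$L_t(S'')\le\Delta|S''|\le3B_\Delta(S)+g''(S''),$$
where
$$g''(X)=\Delta|X|\,\mathbf 1[X\text{ crowded}]-\Delta\,\mathbf 1[X\ne\varnothing].$$
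For $k\ge1$, Lemma 5(ii) gives $E_k[e^{\lambda g''/\Delta}]\le2e^{-\lambda}<1$. So $g''$ is $(\Delta/\lambda)$-tame on $U''$, and Lemma 1(ii) completes the proof. ∎

## 3. How Many Subsets Must Be Served Badly: A Counterexample

The graph and the two random walks below are those of Bhalgat et al. What we need in addition is a comparison of their law with a node-invariant one.

**Theorem 1.** *There is a constant $c>0$ with the following property. For every integer $\ell\ge2$ there are instances with $n$ arbitrarily large and with $m=0$ or $m=1$, as one prefers, together with a law $P$, such that:*

(i) *$P\le e^{24\ell^2}Q$ for a node-invariant law $Q$;*

(ii) *every random tour has $E_P[\rho]\ge2c\ell$;*

(iii) *every random tour has $P_k(\rho\ge c\ell)\ge(c/2)e^{-24\ell^2}$ for some $k$.*

**Proof.** Take a 20-regular graph on $q=20^{4\ell}$ vertices whose random walk has all nontrivial eigenvalues at most $1/2$ in absolute value. Such graphs exist for all large $\ell$ (Friedman 2008). Bounded values of $\ell$ are covered by taking $P=Q$ and decreasing $c$, since $\rho\ge1$.

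The eigenvalue bound implies that the diameter is at most $1+\log_2q\le18\ell$. Let $n$ be any multiple of $q$, and place $n/q$ white nodes at each vertex. Place the black node, if there is one, at any vertex. Distances are those of the graph.

Run two independent stationary walks with $\ell$ vertices each. At each visit to a vertex, select one of its white nodes uniformly. Let $P$ be the law of the set $S$ of selected nodes. Each sequence of selections has probability at most $(q/n)^{2\ell}$. Let $Q$ be the law of the set formed by $2\ell$ independent uniform draws from $N$. Then $P\le q^{2\ell}Q$, which proves (i).

Fix a tour, and cut its white nodes into $\ell$ consecutive blocks, each holding a fraction $\mu\ge1/(2\ell)$ of them. Let $J$ count the selections of one walk in a given block. The eigenvalue bound gives
$$E[J]=\ell\mu,\qquad E[J^2]\le\sum_{i,j}\big(\mu^2+2^{-|i-j|}\mu\big)\le(\ell\mu)^2+3\ell\mu.$$
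So $P(J>0)\ge1/7$, and both walks meet the block with probability at least $1/49$.

The two starting vertices are within $3\ell$ of each other with probability at most $2\cdot20^{3\ell}/q\le1/98$. If they are not, the walks stay at least $\ell$ apart. Every block met by both walks then contains an edge of the shortened tour of length at least $\ell$. Thus the expected length is at least $\ell^2/98$.

On the other hand, following the two walks shows that $\tau(S\cup N_0)\le2\ell+3\cdot18\ell$. This proves (ii) for fixed tours, and hence for random ones.

Finally, $\rho\le2\ell$ on the support of $P$. So (ii) gives $P(\rho\ge c\ell)\ge c/2$, and (iii) follows from (i). ∎

## 4. Tours for All Subset Sizes and for General Laws

### 4.1. The Fraction of Badly Served Subsets

**Theorem 2.** *There is an absolute constant $C$ such that, for every instance and every $\lambda\ge1$, one can sample in polynomial time a random tour with*
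$$E_k\big[e^{\lambda\rho/C}\big]\le e^{\lambda^2}\qquad\text{for all }k=0,\dots,n.\tag{9}$$
*Consequently $r(\varepsilon)=\Theta\big(\sqrt{\ln(1/\varepsilon)}\big)$ for $0<\varepsilon\le1/e$.*

**Proof.** Visit the black nodes first, in an order of length at most $2\tau(N_0)$. By (1),
$$L_t(S\cup N_0)\le L_t(S)+3\tau(S\cup N_0).\tag{10}$$
We may therefore assume that $m=0$.

*Construction.* Let $s(v)$ be the least radius for which the closed ball about $v$ contains at least $n/M$ nodes. Scan these balls in order of increasing radius, and keep each one that is disjoint from those already kept. The centers of the kept balls form a set $Z$ with $|Z|\le M$ and $d(v,Z)\le2s(v)$ for all $v$.

Take the hierarchy on $N$ with centers $Z$ and floor 0. Give each cell $V$ the tour of Lemma 6 for $\Delta=\Delta_V$, with associated functions $f_V$ and $g_V$. For a cell of width zero, these functions are zero. Assemble the tours. Only polynomially many levels matter, so all the steps take polynomial time.

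*Exceptional sets.* Call $S\ne\varnothing$ *exceptional* if $\operatorname{diam}S<s(v)$ for all $v\in S$. Draw a $k$-set one node at a time. For it to be exceptional, all later nodes must fall among the fewer than $n/M$ nodes at distance less than $s(v)$ from the first node $v$. This has probability at most $M^{-(k-1)}$. Hence
$$\sigma_0(S)=\lambda(|S|-1)\,\mathbf 1[S\text{ exceptional}]$$
satisfies $E_k[e^{\sigma_0}]\le2$. On an exceptional set, $\rho\le\max\{1,|S|/2\}\le1+\sigma_0/\lambda$.

*Other sets.* Fix the outcome of the hierarchy. For any $S$, let $R$ be the largest width of a cell that meets $S$. With sums taken over those cells, define
$$\sigma_1(S)=\frac1{C_0R}\sum_Vf_V(S\cap V),$$
$$\sigma_2(S)=\frac\lambda{C_0R}\left(\sum_{\Delta_V\le R/\lambda}f_V(S\cap V)+\sum_{\Delta_V>R/\lambda}g_V(S\cap V)\right).$$
Both are taken to be zero if $R=0$ or $S=\varnothing$. The numbers $|S\cap V|$ determine $R$. Conditioning on them and using Lemmas 1 and 6, we get $E_k[e^{\sigma_1}]\le1$ and $E_k[e^{\sigma_2}]\le1$.

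Suppose now that $S$ is nonempty and not exceptional. Then every $u\in S$ has $d(u,Z)\le3\operatorname{diam}S$, so $R\le12\tau(S)$ by Lemma 3(i). Let $\gamma$ be a shortest route through $S$. By (4) and (5), the expected length given the hierarchy is at most
$$C\big(\lambda\tau(S)+H(\gamma)+R\big)+\sum_Vf_V(S\cap V).\tag{11}$$
Two cases have to be distinguished.

1. If $\tau(S)\ge\lambda R$, the last sum equals $C_0R\sigma_1$, and $R\le\tau(S)/\lambda$.
2. If $\tau(S)<\lambda R$, every cell with $\Delta_V>R/\lambda$ has $\tau(S\cap V)\le\lambda^2\Delta_V$. By Lemma 6(ii), the last sum is at most $C_0R\sigma_2/\lambda$.

In both cases the sum is at most $C\tau(S)\max\{0,\sigma_1,\sigma_2\}/\lambda$.

Let $\sigma(S)$ be the average of $\max\{0,\sigma_0,\sigma_1,\sigma_2\}$ over the hierarchy. By Jensen's inequality, $E_k[e^\sigma]\le5$. By Lemma 3(ii), $E[H(\gamma)]\le22\lambda\tau(S)$. Averaging (11), and recalling the bound for exceptional sets, we find that
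$$\rho(S)\le C\big(\lambda+\sigma(S)/\lambda\big)\qquad\text{for every }S.$$
Thus $E_k[e^{\lambda\rho/C}]\le5e^{\lambda^2}\le e^{3\lambda^2}$. Tripling $C$ and applying Jensen's inequality once more gives (9).

By Markov's inequality, $P_k(\rho>2C\lambda)\le e^{-\lambda^2}$. The choice $\lambda=\sqrt{\ln(1/\varepsilon)}$ gives the upper bound on $r(\varepsilon)$. The lower bound follows from Theorem 1(iii) and from $r(\varepsilon)\ge1$. ∎

The ratio in Theorem 2 averages over the choice of the tour. The next result concerns the length actually driven.

**Theorem 3.** *For every instance with $m\ge1$ and every $\lambda\ge1$, one can find in expected polynomial time a fixed tour with*
$$E_k\big[e^{\lambda\rho/C}\big]\le e^{\lambda^3}\qquad\text{for all }k.$$
*In particular, for $0<\varepsilon\le1/e$, some fixed tour has ratio $O(\ln^{2/3}(1/\varepsilon))$ on all but a fraction $\varepsilon$ of the subsets of each size.*

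**Proof.** The Appendix shows that Lemma 6 holds for a fixed tour if $f$ is defined as $L_t-C_0\lambda B_\Delta$.

Let $o$ be a black node, and write $\tau^*=\tau(S\cup N_0)$. Take the hierarchy with $Z=\{o\}$, floor 0 and $\beta=1$. Its cells are the rings $2^{h-1}<d(v,o)\le2^h$ and the set of nodes at distance zero from $o$. Split $N$ into two classes by the parity of $h$, putting the nodes at distance zero in either class. Within a class we have $H(u,v)\le2d(u,v)$. By Lemma 3(i), $R\le4\tau^*$ for every $S$, so no set needs to be treated as exceptional.

Assemble a tour of each class from the fixed tours of its cells. Inequality (11) holds for the part of $S$ in each class, with its first term multiplied by $\lambda$. The two cases that follow (11) are unchanged. The length in class $i$ is therefore at most $C\tau^*(\lambda^2+\varphi_i/\lambda)$, where $\varphi_i=\max\{0,\sigma_1,\sigma_2\}$ is computed in that class and has $E_k[e^{\varphi_i}]\le3$ there.

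Visit the black nodes and then the two classes. By (1) and (10),
$$\rho\le C\big(\lambda^2+(\varphi_1+\varphi_2)/\lambda\big).$$
Conditioning on the sizes of the two parts of $S$ gives $E_k[e^{\varphi_1+\varphi_2}]\le9$. We conclude as in Theorem 2. ∎

**Comments**

1. With $\lambda=1$, Theorem 3 gives a fixed tour that depends only on the distances. Under every node-invariant law, its ratio exceeds $x$ with probability at most $e^{1-x/C}$.

2. Suppose that a route with a depot is kept for $T\ge3$ days. Let each day have a node-invariant law, with any dependence between days. The tour of Theorem 3 satisfies $E[\max_i\rho(S_i)]\le C(\lambda^3+\ln T)/\lambda$. With $\lambda^3=\ln T$, the ratio on the worst day has expectation $O(\ln^{2/3}T)$, however many customers there are.

3. Low dimension helps considerably. Suppose that $m\ge1$ and that every set can be covered by $2^a$ sets of half its diameter, where $a\ge1$. Take $\lambda=aj$ for an integer $j\ge1$. Each ring $V$ then lies within $2^{-j}\Delta_V$ of at most $M$ of its nodes, so Lemma 4 applies to the whole ring. Use its random tour in the proof of Theorem 3. The last sum in (11) is then $C2^{-j}R$-tame given the numbers $|S\cap V|$. This yields $\rho\le C(aj+2^{-j}\varphi)$ with $E_k[e^\varphi]\le4$. Hence a random tour has ratio $O(a\ln\ln(4/\varepsilon))$ on all but a fraction $\varepsilon$ of the subsets of each size.

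### 4.2. General Probability Laws

For laws $P$ and $Q$ on the subsets of $N$, the relative entropy is
$$\mathrm{KL}(P\|Q)=\sum_SP(S)\ln\frac{P(S)}{Q(S)}.$$
Let $D(P)$ be its minimum over node-invariant $Q$. Let $I(P)$ be its minimum over laws $Q$ with independent nodes. The latter is the *total correlation* of $P$, that is, the sum of the entropies of the $n$ presence indicators minus their joint entropy.

**Theorem 4.** *For every instance and every law $P$, there is a fixed tour $t$ with*
$$E_P\left[\frac{L_t(S\cup N_0)}{\tau(S\cup N_0)}\right]\le C\sqrt{1+\min\{D(P),I(P)\}}.$$
*The order of growth is best possible, both in $D(P)$ and in $I(P)$.*

**Proof.** Suppose that a random tour satisfies
$$E_Q[e^{\lambda\rho/C}]\le e^{\lambda^2}.\tag{12}$$
The entropy inequality $E_P[\phi]\le\mathrm{KL}(P\|Q)+\ln E_Q[e^\phi]$ gives
$$E_P[\rho]\le C\big(\lambda+\mathrm{KL}(P\|Q)/\lambda\big).$$
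Take $\lambda^2=1+\mathrm{KL}(P\|Q)$. Some fixed tour in the support does at least as well as the average. It therefore suffices to establish (12) for both kinds of $Q$. For node-invariant $Q$, it follows from (9).

Let $Q$ have independent nodes with probabilities $p_v$. Suppose first that $p_v=1-(1-p)^{n_v}$ for some $p\in(0,1)$ and positive integers $n_v$. Replace $v$ by $n_v$ copies at the same location, and let each copy be present independently with probability $p$. The set $\tilde S$ of present copies has a node-invariant law, and the set $S$ of nodes with a present copy has law $Q$.

Take the random tour of Theorem 2 on the copies, with ratio $\tilde\rho$. Obtain a tour of the original nodes by keeping one uniformly chosen copy of each. Given $S$, choosing a uniform *present* copy of each $v\in S$ also produces independent uniform copies. Since lengths are monotone and $\tau(\tilde S\cup N_0)=\tau(S\cup N_0)$, we get
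$$\rho(S)\le E[\tilde\rho(\tilde S)\mid S].$$
Jensen's inequality yields (12). Vectors $(p_v)$ of this form are dense in $[0,1]^N$, and the distributions on tours form a compact set. By continuity, (12) can be met for every $(p_v)$.

For sharpness, take the law of Theorem 1. Every tour has expected ratio $\Omega(\ell)$, while $D(P)\le24\ell^2$. If $n=q$, each node is present with probability at most $2\ell/q$, so $I(P)\le2\ell\ln(eq)=O(\ell^2)$ as well. ∎

**Comments**

1. The random tour used for $D(P)$ requires no knowledge of $P$ beyond an upper bound on $D(P)$. For $I(P)$ we have proved existence only, since the number of copies may be large.

2. If a node-invariant or independent law is conditioned on an arbitrary event of probability $\varepsilon\le1/e$, some tour still has expected ratio $O(\sqrt{\ln(1/\varepsilon)})$.

## 5. Conclusion

In a metric space, the logarithmic cost of fixing the order in advance can be confined to a very small family of subsets. If a fraction $\varepsilon$ of each size is excused, the best guarantee for a random tour is of order $\sqrt{\log(1/\varepsilon)}$. For general laws, the best guarantee on the expected ratio grows as the square root of the relative entropy with respect to node-invariant or independent demand. We have made no attempt to keep the constants small.

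Two questions remain. First, the tour of Theorem 2 depends on $\lambda$, and we do not know whether one random tour can satisfy (9) for all $\lambda$ at once. Second, for fixed tours with a depot, we have only shown that the exponent of $\log(1/\varepsilon)$ lies between $1/2$ and $2/3$.

## Appendix

### End of the Proof of Theorem 3

We prove Lemma 6 for a fixed tour, with $f=L_t-C_0\lambda B_\Delta$. The device of covering the nodes by several well-separated hierarchies is due to Gupta, Hajiaghayi and Räcke (2006).

Put $\eta=1/(176\lambda)$, $\delta=\Delta/\lambda$ and $\delta_0=\eta\delta/4$. Apply Lemma 5 with $\delta_0$, and consider the hierarchy with centers $Z$ and floor $\delta$. Call a center $z$ *safe* if, at every level $h$, all nodes within $\eta2^h$ of $z$ have the same label.

*Each center is safe with probability at least $1/2$.* Number the centers by their distance from $z$. Suppose that safety fails at level $h$, and let $z_j$ be the first center in the random order within $(\beta+\eta)2^h$ of $z$. If $z_j$ were within $(\beta-\eta)2^h$ of $z$, it would label all the nodes in question. Hence $|2^{-h}d(z,z_j)-\beta|\le\eta$, and $z_j$ precedes $z_1,\dots,z_{j-1}$. For a given $j$, the first condition is possible for at most two values of $h$, and it has probability at most $2\eta$ for each. The probability of failure is thus at most $4\eta(1+\ln M)\le1/2$.

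*The set $U'$.* Choose outcomes of the hierarchy one after another, each making safe at least half of the centers not yet made safe. Each such outcome is found by repeated sampling in expected polynomial time. At most $1+\log_2M=O(\lambda)$ outcomes are needed. Assign each $u\in U'$ to an outcome in which some center $z$ within $2\delta_0$ of $u$ is safe. This splits $U'$ into $O(\lambda)$ classes.

Suppose that $H(u,v)=2^h$ in the outcome assigned to $u$. Since $d(u,z)\le\eta2^h/2$, safety forces $d(v,z)>\eta2^h$. Therefore
$$H(u,v)\le\min\{352\lambda\,d(u,v),\Delta\}$$
within each class. By (7), the assembled tour of a class has length at most $CB_\Delta(S)$ plus a $C\delta$-tame function on that class. Visit the classes one after another. By (1) and Lemma 1(ii), the length on $U'$ is at most $C\lambda B_\Delta(S)$ plus a $(C\Delta/\lambda)$-tame function.

*The set $U''$.* Use the tour of Lemma 2, which gives part (i) of Lemma 6. For part (ii), apply (8) with $\delta_0$ in place of $\delta$. When $\tau(S)\le\lambda^2\Delta$, it gives
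$$\nu\Delta\le704\lambda B_\Delta(S),\qquad\nu\le704\lambda^4\le\sqrt M.$$
As before, $L_t(S'')\le C\lambda B_\Delta(S)+g''(S'')$, where $g''$ is $(\Delta/\lambda)$-tame. ∎
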